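# Descent property and Hölder calmness of solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Growth conditions are the standard tool for estimating how far the solutions of an optimization problem move when its data are perturbed. In vector optimization the solution set is typically a continuum on which the objective is not constant. The solution with which a feasible point is compared must therefore be allowed to depend on that point. Strong solutions, considered by Bednarczuk [1], are defined in this way.

The main results of [1], Theorems 6.1 and 6.2, concern a locally Lipschitz objective and a feasible set multifunction which is calm and lower Hölder of order $p$. They assert that the solution mapping is calm of order $p/(2m)$ at a solution which is strong of order $m$, provided the solution set is strict of order 2. For $p=1$ and $m=2$ this order is $1/4$. The proofs use the lower Hölder estimate uniformly at all solutions near the reference point. This uniformity is needed (Example 6.1), and we read the theorems accordingly.

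Further sufficient conditions for calmness or Hölder calmness of efficient solutions were given by Bednarczuk [2, 3], Chuong, Kruger and Yao [6], Li and Li [13], and Hu and Xue [12]. Related error bounds for merit functions are studied in [11, 14, 18]. In scalar optimization, smoothness of the perturbation is known to raise the order from $1/2$ to $1$ under additional assumptions; see Bonnans and Shapiro [5, Section 4.4] and Gfrerer and Klatte [10].

Here we determine the optimal orders for ordering cones with nonempty interior. No strictness, convexity or uniqueness of solutions is assumed. At a solution which is strong of order $m\ge1$ we prove the following (Theorem 5.2).

- In the setting of [1], the order $p/(2m)$ can be replaced by $p/m$.
- Let the decision space be $\mathbb R^n$, and let the derivative of the objective be Lipschitz in the variable and in the parameter. Then the order is $1/\max\{1,m-1\}$ for equality and inequality constraints which satisfy the relaxed constant rank condition and which, together with their gradients, are Lipschitz in both arguments. For $m=2$ this gives **Lipschitz calmness** instead of the order $1/4$.
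- For the same objectives, this order holds without any constraint qualification at almost every value of a finite-dimensional parameter, if the feasible set multifunction has a closed subanalytic graph. The exceptional set depends neither on the objective nor on the cone.

These statements follow from Theorem 5.1, where the regularity of the objective and of the perturbation is measured by a number $\theta\in[0,1]$. There the assumption of a strong solution is replaced by a weaker *descent property*. When the original feasible set is complete, this property is **necessary and sufficient** for calmness of the corresponding order under all perturbations of the given regularity.

The first item above is the elementary part of the paper. The main contributions are the other two items and the characterization, which we have not found in the literature. Section 6 shows that the order at strong solutions is optimal for every $\theta$. It also shows that constant rank cannot be replaced by the Slater condition, even for two strongly convex quadratic objectives.

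## 2 Preliminaries

Throughout, $X$, $Y\ne\{0\}$ and $U$ are normed spaces, and $B_X$, $B_Y$ are the open unit balls. The spaces $\mathbb R^n$ carry the Euclidean norm. We put $t^0=1$ for all $t\ge0$.

The cone $\mathcal K\subset Y$ is closed, convex and pointed, and $\operatorname{int}\mathcal K\neq\emptyset$. Fix $e\in Y$ with $e+B_Y\subset\mathcal K$ and put
$$\delta(w)=\max\{t\in\mathbb R\mid w-te\in\mathcal K\}.$$
Up to signs, this is the scalarizing function of Gerth and Weidner [9]. It is finite, $\delta(0)=0$, and
$$\delta(w+w')\ge\delta(w)+\delta(w'),\qquad \delta(w+te)=\delta(w)+t,\qquad \delta(w)\ge-\|w\|.$$
Moreover, $\delta(w)\ge0$ iff $w\in\mathcal K$, and $\delta(w)>0$ iff $w\in\operatorname{int}\mathcal K$. In particular, $\delta$ is 1-Lipschitz and nondecreasing with respect to $\mathcal K$.

Given $f:U\times X\to Y$ and $\mathcal A:U\rightrightarrows X$, consider the problems
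$$\mathcal K\text{-}\min\ f(u,x)\quad\text{subject to }x\in\mathcal A(u).\tag{$P_u$}$$
The *solution set* $\mathcal S(u)$ consists of those $x\in\mathcal A(u)$ for which no $y\in\mathcal A(u)$ satisfies $f(u,x)-f(u,y)\in\mathcal K\setminus\{0\}$. For $\varepsilon\ge0$ let
$$\mathcal W(u,\varepsilon)=\{x\in\mathcal A(u)\mid \delta(f(u,x)-f(u,y))\le\varepsilon\ \text{ for all }y\in\mathcal A(u)\}.$$
Then $\mathcal W(u,0)$ is the set of weakly efficient solutions, and it contains $\mathcal S(u)$.

The original problem $(P_0)$ corresponds to $u=u_0$. We write $f_0=f(u_0,\cdot)$, $A_0=\mathcal A(u_0)$ and $S_0=\mathcal S(u_0)$. We fix $x_0\in S_0$ and $p>0$, and abbreviate
$$d(x)=\operatorname{dist}(x,S_0),\qquad \tau=\|u-u_0\|^p.$$
A multifunction $\Gamma:U\rightrightarrows X$ is *calm of order* $\gamma$ at $(u_0,x_0)$ if, for some $L$, we have $\operatorname{dist}(x,\Gamma(u_0))\le L\|u-u_0\|^\gamma$ for all $u$ near $u_0$ and all $x\in\Gamma(u)$ near $x_0$.

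**Definition 2.1** *Let $\theta\in[0,1]$. The mapping $f_0$ is* $\theta$-regular *at $x_0$ if it is Lipschitz near $x_0$ and, for some $L$,*
$$\|f_0(s+h)-f_0(s)-f_0(z+h)+f_0(z)\|\le L\|h\|\,\|s-z\|^\theta\tag{1}$$
*for all $s,z$ near $x_0$ and all $h$ near $0$.*

Every locally Lipschitz mapping is $0$-regular. For $\theta>0$, a mapping with a $\theta$-Hölder derivative is $\theta$-regular. To see this, apply the mean value inequality to $t\mapsto f_0(s+th)-f_0(z+th)$.

## 3 Translation property of feasible set multifunctions

We ask that, seen from a perturbed feasible point, the perturbed set almost contain a translate of the original one.

**Definition 3.1** *Let $\theta\in[0,1]$. The multifunction $\mathcal A$ has the* $(p,\theta)$-translation property *at $(u_0,x_0)$ if there are $L,r>0$ with the following property. For $\|u-u_0\|<r$ and each $x\in\mathcal A(u)\cap(x_0+rB_X)$ there is $z\in A_0$ such that $\|x-z\|\le L\tau$ and*
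$$\operatorname{dist}(s+x-z,\mathcal A(u))\le L\tau\|s-z\|^\theta\quad\text{for all }s\in A_0\cap(x_0+rB_X).\tag{2}$$

Comparisons of differences of feasible points go back, for linear constraints, to Daniel [7]. For vector problems the order of the quantifiers matters. The point $z$ has to be chosen before $s$, because $s$ will be a point dominating $z$.

**Proposition 3.1** *Suppose that $\mathcal A$ is calm of order $p$ at $(u_0,x_0)$ and that*
$$\operatorname{dist}(s,\mathcal A(u))\le L\tau\tag{3}$$
*for all $u$ near $u_0$ and all $s\in A_0$ near $x_0$. Then $\mathcal A$ has the $(p,0)$-translation property at $(u_0,x_0)$.*

**Proof.** After enlarging $L$, calmness gives $z\in A_0$ with $\|x-z\|\le L\tau$. Every $s$ satisfying (3) then satisfies $\operatorname{dist}(s+x-z,\mathcal A(u))\le2L\tau$. □

We now give two classes of multifunctions for which $\theta$ can be taken positive. First let $X=\mathbb R^n$ and
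$$\mathcal A(u)=\{x\mid c_i(u,x)\le0\ (i\in I),\quad c_i(u,x)=0\ (i\in E)\}.\tag{4}$$
Here $I$ and $E$ are finite, and the functions $c_i$ and their gradients $\nabla c_i$ with respect to $x$ are continuous near $(u_0,x_0)$. Inactive inequalities play no role locally, so we assume that $c_i(u_0,x_0)=0$ for all $i$.

The *relaxed constant rank condition* (RCRCQ) of Minchenko and Stakhovski [15] holds at $(u_0,x_0)$ if, for each $J\subset I$, the rank of $\{\nabla c_i(u,x)\mid i\in E\cup J\}$ is constant for $(u,x)$ near $(u_0,x_0)$. We use the following consequence of [15, Theorem 1]: if a $C^1$ system without parameters satisfies RCRCQ at a local minimizer of a $C^1$ function over its solution set, then Lagrange multipliers exist at that point.

The next lemma is a version, uniform in the right-hand sides, of the error bound of Bednarczuk, Minchenko and Rutkowski [4, Theorem 4.1]. The proof follows their argument.

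**Lemma 3.1** *Under RCRCQ there are $\kappa,r_1>0$ with the following property. Let $T_i\subset\mathbb R$ be closed intervals, with $T_i=\{0\}$ for $i\in E$. Let $\|u-u_0\|<r_1$, and suppose that*
$$F=\{x\mid c_i(u,x)\in T_i\ \text{ for all }i\in I\cup E\}$$
*meets $x_0+r_1B_X$. Then for each $y\in x_0+r_1B_X$ there is $y^*\in F$ with*
$$\|y-y^*\|\le\kappa\max_i\operatorname{dist}(c_i(u,y),T_i).$$

**Proof.** Choose $M,r_1>0$ such that the following hold for $\|u-u_0\|<r_1$ and $x,x'\in x_0+4r_1B_X$:

- the ranks in RCRCQ are constant;
- $\sum_{i\in J}|\lambda_i|\le M\|\sum_{i\in J}\lambda_i\nabla c_i(u,x)\|$ for all real $\lambda_i$, whenever the gradients indexed by $J\subset I\cup E$ are linearly independent at $(u_0,x_0)$;
- $\|\nabla c_i(u,x)-\nabla c_i(u,x')\|\le1/(2M)$ for all $i$.

Choose $E'\subset E$ whose gradients at $(u_0,x_0)$ form a basis of the span of the equality gradients. By the first two conditions, the same is true at all the points just considered.

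Let $y\notin F$ and let $y^*$ be a point of $F$ nearest to $y$. It exists and lies in $x_0+3r_1B_X$. Write each condition $c_i\in T_i$, $i\in I$, as at most two inequalities. Repeating a gradient or changing its sign does not affect ranks, so this system satisfies RCRCQ at $y^*$. Hence
$$\frac{y-y^*}{\|y-y^*\|}=\sum_i\lambda_i\nabla c_i(u,y^*),$$
where $\lambda_i$ belongs to the normal cone to $T_i$ at $c_i(u,y^*)$.

Apply Carathéodory's theorem for cones modulo the span of the equality gradients. We may then assume that $\lambda$ is supported on a set $E'\cup J$, $J\subset I$, whose gradients are independent at $(u,y^*)$. The signs of the $\lambda_i$, $i\in J$, are preserved. By RCRCQ, the gradients indexed by $E\cup J$ have rank $|E'|+|J|$ at $(u_0,x_0)$. So those indexed by $E'\cup J$ are independent there, and $\sum_i|\lambda_i|\le M$. Consequently,
$$\begin{aligned}\|y-y^*\|&=\sum_i\lambda_i\langle\nabla c_i(u,y^*),y-y^*\rangle\\&\le\sum_i\lambda_i\big(c_i(u,y)-c_i(u,y^*)\big)+\tfrac12\|y-y^*\|\\&\le M\max_i\operatorname{dist}(c_i(u,y),T_i)+\tfrac12\|y-y^*\|.\end{aligned}$$
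The assertion holds with $\kappa=2M$. □

**Theorem 3.1** *Let $\mathcal A$ be given by (4) and let $\theta\in(0,1]$. Suppose that*

*(i) RCRCQ holds at $(u_0,x_0)$,*

*(ii) each $\nabla c_i(u_0,\cdot)$ is $\theta$-Hölder near $x_0$,*

*(iii) $|c_i(u,x)-c_i(u_0,x)|+\|\nabla c_i(u,x)-\nabla c_i(u_0,x)\|\le L\tau$ for all $i$ and all $(u,x)$ near $(u_0,x_0)$.*

*Then $\mathcal A$ has the $(p,\theta)$-translation property at $(u_0,x_0)$.*

**Proof.** Let $L$ also be a Hölder constant in (ii). Take $\kappa,r_1$ from Lemma 3.1, with $r_1<1/2$ so small that (ii) and (iii) hold on the balls of radius $r_1$. Let $r\in(0,r_1)$ satisfy $r+\kappa Lr^p<r_1$. Let $\|u-u_0\|<r$ and $x\in\mathcal A(u)\cap(x_0+rB_X)$.

We choose $z\in A_0$ so that no constraint has more slack at $z$ than it has at $x$ in the perturbed problem. That is, we solve
$$c_i(u,x)\le c_i(u_0,z)\le0\quad(i\in I),\qquad c_i(u_0,z)=0\quad(i\in E).\tag{5}$$
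The point $z=x_0$ solves (5), and $z=x$ violates each condition by at most $L\tau$. Lemma 3.1, applied at the parameter $u_0$ with $T_i=[c_i(u,x),0]$, gives a solution $z$ of (5) such that $h=x-z$ satisfies $\|h\|\le\kappa L\tau$.

Let $s\in A_0\cap(x_0+rB_X)$. The points $x,z,s,s+h$ lie in $x_0+r_1B_X$. The function $c_i(u,\cdot)-c_i(u_0,\cdot)$ is $L\tau$-Lipschitz on this ball, and $c_i(u_0,\cdot)$ satisfies (1) there. Therefore
$$|c_i(u,s+h)-c_i(u,x)-c_i(u_0,s)+c_i(u_0,z)|\le L\tau\|s-z\|+L\|h\|\|s-z\|^\theta\le\eta,$$
where $\eta=(L+\kappa L^2)\tau\|s-z\|^\theta$.

By (5) and the feasibility of $s$, this gives $c_i(u,s+h)\le\eta$ for $i\in I$ and $|c_i(u,s+h)|\le\eta$ for $i\in E$. The set $\mathcal A(u)$ contains $x$, so Lemma 3.1 applies to it and yields $\operatorname{dist}(s+h,\mathcal A(u))\le\kappa\eta$. □

The second class needs no constraint qualification. It includes, for instance, semidefinite and complementarity constraints with polynomial data. We use Parusiński's theorem on the existence of Lipschitz stratifications in the sense of Mostowski [17], together with their extension property [16, Proposition 1.5], in the following form.

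*Every compact subanalytic set $Z$ in a Euclidean space has a filtration by closed sets $Z=Z^\ell\supset\dots\supset Z^0\supset Z^{-1}=\emptyset$ with two properties. Each stratum $Z^j\setminus Z^{j-1}$ is empty or a smooth submanifold of dimension $j$. Every Lipschitz vector field on $Z^j$ tangent to the strata extends to a Lipschitz vector field on $Z$ tangent to the strata.*

The flow constructed below is the one used to prove Lipschitz triviality along strata [16, 17].

**Theorem 3.2** *Let $\mathcal A:\mathbb R^k\rightrightarrows\mathbb R^n$ have a closed subanalytic graph. There is a set $N\subset\mathbb R^k$ of Lebesgue measure zero such that $\mathcal A$ has the $(1,1)$-translation property at every point $(u_0,x_0)$ of its graph with $u_0\notin N$.*

**Proof.** Put $\pi(u,x)=u$. For each integer $\nu\ge1$, stratify as above the intersection $Z_\nu$ of the graph with the closed ball of radius $\nu$ about the origin. Let $N$ be the union of the sets of critical values of $\pi$ on all these strata. By Sard's theorem, $N$ has measure zero.

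Let $w_0=(u_0,x_0)$ be a point of the graph with $u_0\notin N$. Take $Z=Z_\nu$ with $\nu>\|w_0\|$, and let $Z^j\setminus Z^{j-1}$ be the stratum containing $w_0$. Its tangent space at $w_0$ is mapped by $\pi$ onto $\mathbb R^k$. Choose smooth tangent fields $V_1,\dots,V_k$ on this stratum, supported in a small compact neighbourhood of $w_0$, such that the vectors $\pi V_i(w_0)$ form the standard basis. Extend them by zero to $Z^j$, then to Lipschitz fields on $Z$ tangent to the strata, and finally, coordinatewise, to Lipschitz fields on $\mathbb R^{k+n}$.

Let $V(w)$ be the matrix with columns $V_i(w)$. On a small open ball $O$ about $w_0$, the matrix $\pi V(w)$ has a bounded inverse and $Z$ coincides with the graph. For $a\in\mathbb R^k$ consider on $O$ the field
$$V(w)(\pi V(w))^{-1}a=(a,\Xi(w)a).$$
The matrix function $\Xi$ is bounded by some $M$ and is $M$-Lipschitz on $O$.

This field is tangent to the strata. By local existence of integral curves in a stratum and their uniqueness in $O$, the set of times at which an integral curve lies in $Z$ is open. It is also closed. Hence an integral curve in $O$ which meets $Z$ stays in $Z$.

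Let $a=u-u_0$ be small, and let $x\in\mathcal A(u)$ and $s\in A_0$ be close to $x_0$. Then the curves below remain in $O$. Flowing backwards from $(u,x)$ for unit time, we reach a point $(u_0,z)$ with $z\in A_0$ and $\|x-z\|\le M\|a\|$. This point does not depend on $s$. Flowing forwards from $(u_0,s)$, we reach $(u,y)$ with $y\in\mathcal A(u)$.

The curves starting at $(u_0,s)$ and $(u_0,z)$ have the same first component. The difference $\Delta(t)$ of their second components thus satisfies $\|\Delta'(t)\|\le M\|a\|\|\Delta(t)\|$. By Gronwall's inequality,
$$\|y-(s+x-z)\|=\|\Delta(1)-\Delta(0)\|\le\big(\exp(M\|a\|)-1\big)\|s-z\|\le2M\|a\|\|s-z\|$$
whenever $M\|a\|\le1$. □

## 4 Strong solutions and the descent property

**Definition 4.1** [1] *The solution $x_0$ is* strong of order $m\ge1$ *if there is $\alpha>0$ such that for each $z\in A_0$ near $x_0$ some $s\in S_0$ satisfies*
$$f_0(z)-f_0(s)-\alpha\|z-s\|^mB_Y\subset\mathcal K.$$

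In [1] the point $s$ must also lie in the same ball about $x_0$ as $z$. We do not need this. In the next definition $s$ does not even have to be a solution.

**Definition 4.2** *Let $q\ge1$ and $\theta\in[0,1]$. The problem $(P_0)$ has the* descent property of order $(q,\theta)$ *at $x_0$ if for every $r>0$ there are $\alpha,\rho>0$ such that, for each $z\in A_0\cap(x_0+\rho B_X)$ with $d(z)>0$, some $s\in A_0\cap(x_0+rB_X)$ satisfies*
$$\delta(f_0(z)-f_0(s))\ge\alpha\,d(z)^q\max\{\|s-z\|,d(z)\}^\theta.\tag{6}$$

For $\theta=0$ this is a local Hölder error bound for a merit function of the type studied in [11, 14, 18]. For $\theta=1$ it bounds from below the gain per unit length of a step.

For scalar problems the property is equivalent to the growth condition $f_0(z)-f_0(x_0)\ge\alpha' d(z)^{q+\theta}$ for $z\in A_0$ near $x_0$. One implication is immediate. For the other, take $s\in S_0$ with $\|s-z\|\le2d(z)$. Thus only the sum $q+\theta$ matters in the scalar case. Example 6.4 shows that this fails for two objectives.

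**Proposition 4.1** *Let $f_0$ be continuous at $x_0$, and let $x_0$ be strong of order $m$. For every $\theta\in[0,1]$, the descent property of order $(q,\theta)$ holds at $x_0$ with $q=\max\{1,m-\theta\}$. The point $s$ in (6) can be taken in $S_0$.*

**Proof.** Take $s$ from Definition 4.1, and put $R=\|z-s\|$ and $a=\alpha/\|e\|$. Then $\delta(f_0(z)-f_0(s))\ge aR^m$. Since $x_0$ is a solution, $\delta(f_0(x_0)-f_0(s))\le0$. Hence $aR^m\le\|f_0(z)-f_0(x_0)\|$, which shows that $s\to x_0$ as $z\to x_0$. Finally, $R\ge d(z)$, so for $0<d(z)\le1$ we have
$$aR^m\ge a\,d(z)^{m-\theta}R^\theta\ge a\,d(z)^q\max\{R,d(z)\}^\theta.\qquad\square$$

## 5 Hölder calmness of solutions to perturbed problems

**Definition 5.1** *The family $(P_u)$ is a* $(p,\theta)$-perturbation *of $(P_0)$ at $x_0$ if $\mathcal A$ has the $(p,\theta)$-translation property at $(u_0,x_0)$ and, for some $L$, the mappings $g_u=f(u,\cdot)-f_0$ satisfy*
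$$\|g_u(x)-g_u(y)\|\le L\tau\|x-y\|^\theta\tag{7}$$
*for all $u$ near $u_0$ and all $x,y$ near $x_0$.*

We can now state the main result. The proof of (a) refines the comparison of four points used in [1]. The new feature is that all error terms carry the same factor as the gain in (6). For a scalar objective on a fixed feasible set, such a cancellation underlies [5, Proposition 4.32]. Part (b) uses Ekeland's principle, as is customary in the theory of error bounds, with a metric adapted to $\theta$.

**Theorem 5.1** *Let $X$, $Y$ be normed spaces, and let $\mathcal K\subset Y$ be a closed convex pointed cone with nonempty interior. Let $p>0$, $q\ge1$, $\theta\in[0,1]$, and let $f_0$ be $\theta$-regular at $x_0\in S_0$.*

*(a) Suppose that the descent property of order $(q,\theta)$ holds at $x_0$. Then for every $(p,\theta)$-perturbation there are $C>0$ and neighbourhoods $U_0$ of $u_0$ and $V$ of $x_0$ such that*
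$$\operatorname{dist}(x,S_0)\le C\big(\|u-u_0\|^{p/q}+\varepsilon^{1/(q+\theta)}\big)\tag{8}$$
*for all $u\in U_0$, $\varepsilon\ge0$ and $x\in\mathcal W(u,\varepsilon)\cap V$. In particular, $\mathcal S$ is calm of order $p/q$ at $(u_0,x_0)$.*

*(b) Conversely, let $A_0$ be complete. If $\mathcal S$ is calm of order $p/q$ at $(u_0,x_0)$ for every $(p,\theta)$-perturbation with $U=\mathbb R$, then the descent property of order $(q,\theta)$ holds at $x_0$.*

*(c) In (b) it suffices to consider perturbations of the feasible set alone, provided some $v\in X$ satisfies*
$$f_0(y+tv)-f_0(y)-te\in\mathcal K\quad\text{for all }y\text{ near }x_0\text{ and }t\in[0,t_0],\tag{9}$$
*with $t_0>0$.*

Condition (9) holds, for example, if $f_0$ is $C^1$ near $x_0$ and the range of $f_0'(x_0)$ meets $\operatorname{int}\mathcal K$. It is enough to take $v$ with $f_0'(x_0)v-2e\in\mathcal K$.

**Proof.** *(a)* Choose $L\ge1$ and $r\in(0,1/2)$ for which Definition 3.1 holds. We may assume that $f_0$ is $L$-Lipschitz on $x_0+3rB_X$, and that (1) and (7) hold whenever $\|u-u_0\|<r$ and all the points involved lie in this ball. For this $r$ take $\alpha$ and $\rho\le r$ from Definition 4.2.

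Let $\|u-u_0\|<r$ and $L\tau<\rho/2$, and let $x\in\mathcal W(u,\varepsilon)$ satisfy $\|x-x_0\|<\rho/2$. Take $z$ from Definition 3.1 and put $h=x-z$. Then
$$\|h\|\le L\tau,\qquad \|z-x_0\|<\rho,\qquad d(x)\le d(z)+L\tau.$$
Since $\tau\le\tau^{1/q}$, it remains to estimate $d(z)$, and we may assume that $d(z)>\tau$.

Take $s$ as in (6) and put $R=\max\{\|s-z\|,d(z)\}$. Then $\tau<R<1$. By (2) there is $y\in\mathcal A(u)$ with
$$\|y-(s+h)\|\le2L\tau R^\theta.$$
(If $\tau=0$, take $y=s$.) The points $s+h$ and $y$ lie in $x_0+3rB_X$, and
$$\|y-x\|\le2L\tau+\|s-z\|\le3LR.$$
Now write
$$\begin{aligned}f(u,x)-f(u,y)={}&[f_0(z)-f_0(s)]\\&+[f_0(z+h)-f_0(z)-f_0(s+h)+f_0(s)]\\&+[f_0(s+h)-f_0(y)]+[g_u(x)-g_u(y)].\end{aligned}$$
By (1), the Lipschitz continuity of $f_0$, and (7), the last three brackets have norms at most $L^2\tau R^\theta$, $2L^2\tau R^\theta$ and $3L^2\tau R^\theta$, respectively. As $\delta$ is 1-Lipschitz, (6) gives
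$$\varepsilon\ge\delta(f(u,x)-f(u,y))\ge\big(\alpha\,d(z)^q-6L^2\tau\big)R^\theta.$$
Hence either $\alpha\,d(z)^q\le12L^2\tau$, or
$$\varepsilon\ge\tfrac\alpha2\,d(z)^qR^\theta\ge\tfrac\alpha2\,d(z)^{q+\theta}.$$
In both cases (8) follows.

*(b)* Suppose that the descent property fails. Then there are $r>0$ and points $z_j\in A_0$, $z_j\to x_0$, with $d_j=d(z_j)>0$, such that
$$\delta(f_0(z_j)-f_0(y))<\beta_j\max\{\|y-z_j\|,d_j\}^\theta,\qquad\beta_j=d_j^q/j,\tag{10}$$
for all $y\in A_0\cap(x_0+rB_X)$. Note that $d_j\to0$.

Choose $0<r'<\min\{r,1/2\}$ such that $f_0$ is continuous on the complete set $D=\{y\in A_0\mid\|y-x_0\|\le r'\}$. We keep only an infinite set of indices $j$ along which $z_j\in D$ and $\beta_j$ is strictly decreasing. Put
$$\omega_j(t)=\min\{d_j^{\theta-1}t,\ t^\theta\},\qquad t\ge0.$$
This function is concave and nondecreasing. It equals $d_j^{\theta-1}t$ on $[0,d_j]$ and $t^\theta$ on $[d_j,\infty)$. Thus $\mu_j(y,y')=\omega_j(\|y-y'\|)$ is a complete metric on $D$ which induces the norm topology. Also, $\max\{t,d_j\}^\theta\le\omega_j(t)+d_j^\theta$.

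Define on $D$ the continuous functions
$$\varphi_j(y)=-\delta(f_0(z_j)-f_0(y)),\qquad\psi_j(y)=\varphi_j(y)+\beta_j\mu_j(y,z_j).$$
We have $\psi_j(z_j)=0$, and $\psi_j\ge-\beta_jd_j^\theta$ by (10). Ekeland's principle [8] in $(D,\mu_j)$ gives $x_j\in D$ with
$$\psi_j(x_j)+2\beta_j\mu_j(x_j,z_j)\le0,\qquad \psi_j(x_j)<\psi_j(y)+2\beta_j\mu_j(y,x_j)\quad(y\in D,\ y\ne x_j).$$
The first inequality implies $\mu_j(x_j,z_j)\le d_j^\theta/2$, that is, $\|x_j-z_j\|\le d_j/2$. Hence
$$x_j\to x_0,\qquad d(x_j)\ge d_j/2=\tfrac12\,j^{1/q}\beta_j^{1/q}.\tag{11}$$

Put $\gamma_j(y)=3\beta_j\omega_j(\|y-x_j\|)$ for $y\in X$. The superadditivity of $\delta$, the second inequality of Ekeland's principle and the triangle inequality give
$$\delta(f_0(x_j)-f_0(y))\le\varphi_j(x_j)-\varphi_j(y)<\gamma_j(y)\qquad(y\in D,\ y\ne x_j).\tag{12}$$
Moreover,
$$\gamma_j(x_j)=0,\qquad0\le\gamma_j\le3\beta_j\ \text{ on }D,\qquad|\gamma_j(y)-\gamma_j(y')|\le3\beta_j\|y-y'\|^\theta.\tag{13}$$

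Let $u_0=0$ and $u_j=\beta_j^{1/p}$. Define
$$\mathcal A(u_j)=D,\qquad f(u_j,y)=f_0(y)+\gamma_j(y)e,$$
and let $(P_u)$ coincide with $(P_0)$ for all other $u\in\mathbb R$. Definition 3.1 holds with radius $r'$ and $z=x$, and (7) follows from (13). So this is a $(p,\theta)$-perturbation.

By (12), $\delta(f(u_j,x_j)-f(u_j,y))<0$ for all $y\in D\setminus\{x_j\}$. Therefore $x_j\in\mathcal S(u_j)$. By (11), $d(x_j)/|u_j|^{p/q}\to\infty$, so $\mathcal S$ is not calm of order $p/q$.

*(c)* In the construction above, take $r'$ so small that (9) holds for $y\in D$, and keep only indices with $3\beta_j\le t_0$. Now set $f(u,\cdot)=f_0$ for all $u$ and
$$\mathcal A(u_j)=\{y+\gamma_j(y)v\mid y\in D\},$$
with $\mathcal A(u)=A_0$ for all other $u$.

If $x=z+\gamma_j(z)v$ with $z\in D$, then $\|x-z\|\le3\|v\|\beta_j$. For $s\in D$, the point $s+\gamma_j(s)v\in\mathcal A(u_j)$ lies within $3\|v\|\beta_j\|s-z\|^\theta$ of $s+x-z$. Thus $\mathcal A$ has the $(p,\theta)$-translation property.

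We have $x_j\in\mathcal A(u_j)$. For $y\in D\setminus\{x_j\}$, (9), the monotonicity of $\delta$ and (12) yield
$$\delta\big(f_0(x_j)-f_0(y+\gamma_j(y)v)\big)\le\delta(f_0(x_j)-f_0(y))-\gamma_j(y)<0.$$
Again $x_j\in\mathcal S(u_j)$, and (11) excludes calmness of order $p/q$. □

For strong solutions we obtain the following improvement of Theorems 6.1 and 6.2 of [1].

**Theorem 5.2** *Let $X$, $Y$, $U$ be normed spaces, and let $\mathcal K\subset Y$ be a closed convex pointed cone with nonempty interior. Let $x_0\in S_0$ be strong of order $m\ge1$.*

*(i) Suppose that $f(u,\cdot)=f_0$ is Lipschitz near $x_0$, that $\mathcal A$ is calm of order $p$ at $(u_0,x_0)$, and that (3) holds for all $u$ near $u_0$ and all $s\in S_0$ near $x_0$. Then $\mathcal S$ is calm of order $p/m$ at $(u_0,x_0)$.*

*(ii) If $f_0$ is $\theta$-regular at $x_0$, then for every $(p,\theta)$-perturbation $\mathcal S$ is calm of order $p/\max\{1,m-\theta\}$ at $(u_0,x_0)$.*

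*(iii) Let $X=\mathbb R^n$. Suppose that, near $(u_0,x_0)$, $f$ is differentiable in $x$, $f_0'$ is Lipschitz, and $\|f_x'(u,x)-f_0'(x)\|\le L\|u-u_0\|$. Assume one of the following:*

- *$\mathcal A$ satisfies the assumptions of Theorem 3.1 with $p=\theta=1$;*
- *$U=\mathbb R^k$, the graph of $\mathcal A$ is closed and subanalytic, and $u_0$ lies outside the null set $N$ of Theorem 3.2.*

*Then $\mathcal S$ is calm of order $1/\max\{1,m-1\}$ at $(u_0,x_0)$. In particular, it is calm of order $1$ if $m\le2$.*

*In each case the same estimate of $\operatorname{dist}(x,S_0)$ holds for the weakly efficient solutions $x$ of $(P_u)$ near $x_0$.*

**Proof.** Part (ii) follows from Proposition 4.1 and Theorem 5.1(a) with $\varepsilon=0$.

For (i) take $\theta=0$ and $q=m$. The proof of Theorem 5.1(a) uses (2) only at the point $s$ supplied by (6). By Proposition 4.1 this point can be taken in $S_0$. For such points, (2) follows from (3) as in Proposition 3.1.

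In (iii), $f_0$ is $1$-regular, and the mean value inequality gives (7) with $p=\theta=1$. The translation property follows from Theorem 3.1 or Theorem 3.2, so (ii) applies. □

## 6 Sharpness of the assumptions and of the orders

In all the examples $U=\mathbb R$, $u_0=0$, $x_0=0$, $Y=\mathbb R^2$, $\mathcal K=\mathbb R^2_+$ and $e=(1,1)$. Thus $\delta(w)=\min\{w_1,w_2\}$.

**Example 6.1** *In Theorem 5.2(i) it is not enough to assume (3) at $s=x_0$, even if the solution set is strict.* Let $f(u,x)=x$ on $\mathbb R^2$ and
$$A_0=\{x\mid x_1+x_2\ge0\},\qquad\mathcal A(u)=\{(2t,-t)\mid t\ge0\}\quad(u\ne0).$$
Since $0\in\mathcal A(u)\subset A_0$, the multifunction $\mathcal A$ is calm of every order and (3) holds at $s=0$.

The set $S_0$ is the line $x_1+x_2=0$. Orthogonal projection onto it shows that $0$ is strong of order 1. For $x\in A_0$ and $\bar x\in S_0$ we have $\operatorname{dist}(x-\bar x,-\mathcal K)\ge\|x-\bar x\|/\sqrt2$, which implies the strictness required in [1]. Yet $\mathcal S(u)=\mathcal A(u)$ for $u\ne0$, so $\mathcal S$ is not calm of any positive order.

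**Example 6.2** *The orders in Theorem 5.2(i) and (ii) are optimal for all $p$, $m$ and $\theta$.* First let $m-\theta\ge1$. For $|u|\le1$ put $\sigma=|u|^{p/(m-\theta)}$, $f(u,x)=x$ and
$$\mathcal A(u)=\big\{\big(t,\ t^m-(m+1)\sigma^{m-1}\min\{t,\sigma\}\big)\ \big|\ 0\le t\le1\big\}.$$
Then $S_0=\{0\}$. For $z=(t,t^m)\in A_0$ we have $z-t^mB_Y\subset\mathcal K$ and $\|z\|\le\sqrt2\,t$, so $0$ is strong of order $m$. Also $\operatorname{dist}(z,-\mathcal K)=\|z\|$, so the strictness assumption of [1] is satisfied.

Match the points of $A_0$ and $\mathcal A(u)$ which have the same first coordinate. The inequalities
$$\sigma^m\le|u|^p,\qquad\sigma^{m-1}\min\{|t-t'|,\sigma\}\le|u|^p|t-t'|^\theta$$
give calmness of order $p$, the estimate (3) and the $(p,\theta)$-translation property.

The second coordinate along $\mathcal A(u)$ is strictly decreasing for $t\in[0,\sigma]$. Hence the point with $t=\sigma$ belongs to $\mathcal S(u)$, and its distance to $S_0$ is at least $|u|^{p/(m-\theta)}$.

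If $m-\theta<1$, the translates $A_0+(|u|^p,0)$ show that the order $p$ cannot be improved.

**Example 6.3** *In Theorem 5.2(iii), RCRCQ cannot be replaced by the Slater condition, and the set $N$ cannot be omitted.* On $\mathbb R^3$ consider the objectives and constraints
$$f_\pm(x)=\|x-(\pm1,\pm1,-1)\|^2,\qquad\mathcal A(u)=\{x\mid x_3\ge0,\ \ x_3\ge x_2^2-u\},$$
with equal signs in each objective. The constraints are convex and polynomial, and they satisfy the Slater condition. By strict convexity, $\mathcal S(u)$ consists of the minimizers of the convex combinations of $f_+$ and $f_-$. These are the projections of the points $(t,t,-1)$, $|t|\le1$, onto $\mathcal A(u)$.

The solution $0$ is strong of order 2, by the usual argument for strongly convex objectives (cf. [18]). Given $z\in A_0$, let $s$ be the unique minimizer of $\max_\pm(f_\pm(\cdot)-f_\pm(z))$ over $A_0$. Then $s\in S_0$, and strong convexity gives $f_\pm(z)-f_\pm(s)\ge\|z-s\|^2$.

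The projection of $(t,t,-1)$ onto $A_0$ is $(t,b,b^2)$, where $t=3b+2b^3$. Hence $3|x_2|-|x_1|\le0$ on $S_0$. For $0<u\le1$, the point $x(u)=(\sqrt u,\sqrt u,0)$ is the projection of $(\sqrt u,\sqrt u,-1)$ onto $\mathcal A(u)$. Therefore
$$x(u)\in\mathcal S(u),\qquad d(x(u))\ge2\sqrt{u/10}.$$
The Hausdorff distance between $\mathcal A(u)$ and $A_0$ is at most $|u|$. So Theorem 5.2(i) applies, and the best order of calmness is exactly $1/2$.

This loss is invisible to any single weighted sum. For $t=0$ the projection onto $\mathcal A(u)$ is $(0,0,\max\{0,-u\})$. For fixed $t\ne0$ and small $u$, the constraint $x_3\ge0$ is inactive, and one projects onto the translate $A_0-(0,0,u)$. Thus the minimizer of each fixed weighted sum is calm of order 1 at $u=0$.

**Example 6.4** *The descent property can give a better order than the strong solution property does.* Let $\mathcal A(u)=A_0=[-\frac18,\frac18]\times[-\frac12,\frac12]$ and
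$$H(x)=(x_1-x_2^3)^2,\qquad f(u,x)=\big(H(x)-ux_2+x_1,\ H(x)-ux_2-x_1\big).$$
This is a $(1,1)$-perturbation, and
$$\delta(f_0(z)-f_0(s))=H(z)-H(s)-|z_1-s_1|.$$

For $z\in A_0$ put $\eta=|z_1-z_2^3|$ and $s=(z_1,z_1^{1/3})\in A_0$. Then
$$\delta(f_0(z)-f_0(s))=\eta^2,\qquad\|s-z\|\le(4\eta)^{1/3},$$
and $s\to0$ as $z\to0$. The zeros of $H$ minimize the sum of the two objectives. It follows that $S_0=\{x\in A_0\mid x_1=x_2^3\}$ and $\frac45\eta\le d(z)\le\eta$. Hence the descent property of order $(2-\theta/3,\theta)$ holds for every $\theta\in[0,1]$, and $0$ is strong of order 6.

It is not strong of any smaller order. Indeed, if $s\in S_0$ dominates $z=(\eta,0)$, then $|s_1-\eta|\le\eta^2$. So $\|s-z\|\ge(\eta/2)^{1/3}$, while the gain is at most $\eta^2$.

Theorem 5.2(ii) therefore gives only the order $1/5$, whereas Theorem 5.1 with $\theta=1$ gives $3/5$. The latter order is exact. Since $|\partial H/\partial x_1|\le1/2$ on $A_0$, for small $u>0$ the point $x(u)=(0,(u/6)^{1/5})$ is the unique minimizer of the maximum $H(x)-ux_2+|x_1|$ of the two objectives. Thus $x(u)\in\mathcal S(u)$ and $d(x(u))\ge\frac45(u/6)^{3/5}$.

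In the last example the descent property of order $(2,0)$ holds while, by Theorem 5.1(a), that of order $(1,1)$ fails. For scalar problems both are equivalent to quadratic growth. At solutions which are strong of order 2 both hold, and Theorem 5.2 gives the orders $1/2$ and $1$ familiar from scalar optimization.

## References

[1] Bednarczuk E.M., Well-posedness and Lipschitzness of solutions in vector optimization, Research Report RB/77/2003, Systems Research Institute, Polish Academy of Sciences, Warsaw, 2003

[2] Bednarczuk E.M., Weak sharp efficiency and growth condition for vector-valued functions with applications, Optimization 53 (2004), 455–474

[3] Bednarczuk E.M., Stability analysis for parametric vector optimization problems, Dissertationes Mathematicae 442 (2007)

[4] Bednarczuk E.M., Minchenko L.I., Rutkowski K.E., On Lipschitz-like continuity of a class of set-valued mappings, arXiv:1905.08173

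[5] Bonnans J.F., Shapiro A., Perturbation Analysis of Optimization Problems, Springer, New York, 2000

[6] Chuong T.D., Kruger A.Y., Yao J.-C., Calmness of efficient solution maps in parametric vector optimization, Journal of Global Optimization 51 (2011), 677–688

[7] Daniel J.W., Stability of the solution of definite quadratic programs, Mathematical Programming 5 (1973), 41–53

[8] Ekeland I., On the variational principle, Journal of Mathematical Analysis and Applications 47 (1974), 324–353

[9] Gerth C., Weidner P., Nonconvex separation theorems and some applications in vector optimization, Journal of Optimization Theory and Applications 67 (1990), 297–320

[10] Gfrerer H., Klatte D., Lipschitz and Hölder stability of optimization problems and generalized equations, Mathematical Programming 158 (2016), 35–75

[11] Han Y., Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781

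[12] Hu X.-F., Xue X.-W., Upper Hölder continuity of parametric vector optimization problems, Journal of Inequalities and Applications (2016), article 314

[13] Li X.B., Li S.J., Hölder continuity of perturbed solution set for convex optimization problems, Applied Mathematics and Computation 232 (2014), 908–918

[14] Liu C.G., Ng K.F., Yang W.H., Merit functions in vector optimization, Mathematical Programming 119 (2009), 215–237

[15] Minchenko L., Stakhovski S., On relaxed constant rank regularity condition in mathematical programming, Optimization 60 (2011), 429–440

[16] Parusiński A., Lipschitz properties of semi-analytic sets, Annales de l'Institut Fourier 38 (1988), no. 4, 189–213

[17] Parusiński A., Lipschitz stratification of subanalytic sets, Annales Scientifiques de l'École Normale Supérieure 27 (1994), 661–696

[18] Tanabe H., Fukuda E.H., Yamashita N., New merit functions for multiobjective optimization and their properties, arXiv:2010.09333
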